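# On the Size of Integer Programs with Three-Valued Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of binary points whose membership problem is solvable in polynomial time always has two useful linear formulations. One has polynomial size and only continuous auxiliary variables, and the other lies in the original space and can be separated in polynomial time. This article shows that both results can fail for hole-free subsets of $\{0,\pm1\}^n$. Our main result is an explicit family of such sets, with polynomial time membership test, for which every linear formulation with $r$ inequalities and $p$ auxiliary integer variables satisfies $p+1=\Omega(n/\log^{12}(r+n))$. The bound is unconditional and allows real coefficients, unbounded integer variables, and any number of continuous variables. It is optimal up to the polylogarithmic factor, since $n$ auxiliary binary variables suffice for polynomial size. For $p=0$, a second family needs $2^{\Omega(n)}$ inequalities, which is optimal up to the constant in the exponent. Finally, if $\mathcal P\ne\mathcal{NP}\cap\text{co-}\mathcal{NP}$, polynomial time separable formulations in the original space need not exist.

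## 1 Introduction

Let $X\subseteq\mathbb Z^n$ be *hole-free*, i.e., $X=\operatorname{conv}(X)\cap\mathbb Z^n$, and suppose that membership in $X$ can be tested in polynomial time. We are interested in representations

$$X=\{x\in\mathbb Z^n:\ \exists\, y\in\mathbb Z^p,\ z\in\mathbb R^{p'}\text{ with }Ax+By+Cz\le b\}$$

that have few inequalities and few auxiliary integer variables $y$.

For $X\subseteq\{0,1\}^n$, the situation is very favorable. Kaibel and Weltge [9] proved that polynomially many inequalities suffice with $p=0$. Hojny, Lüthen, and Pfetsch [7] pointed out that this formulation can be made sparse with coefficients in $\{0,\pm1\}$. They also showed that no-good cuts give a formulation in the original space that can be separated in polynomial time. For non-binary sets, they note that the result of [9] does not apply, and their constructions start from a formulation that is already given. This leaves the question whether the restriction to binary sets is necessary.

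Known lower bounds do not answer this question. Hildebrand et al. [6], Cevallos et al. [2], and Schade et al. [14] bound the *total* number of integer variables in small formulations, reaching $\Omega(n/\log^2 n)$ for stable set and knapsack problems [14]. These problems are binary, so they need no auxiliary integer variables once the original variables are integral. The midpoint argument of Lubin et al. [10] ignores the number of inequalities, whereas every finite hole-free set has some formulation with $p=0$. Hrubeš and Talebanfard [8] obtain exponential bounds for binary sets by counting, but such sets cannot have a polynomial time membership test, by [9].

In this article, we show that the restriction is necessary already for *ternary sets* $X\subseteq\{0,\pm1\}^n$, or equivalently for subsets of $\{0,1,2\}^n$. All our examples are hole-free and have a polynomial time membership test.

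First, we observe that polynomial time separable formulations need not exist unless $\mathcal P=\mathcal{NP}\cap\text{co-}\mathcal{NP}$. Second, we construct sets that need $2^{\Omega(n)}$ inequalities if $p=0$, although they have a polynomial time separable formulation with coefficients in $\{0,\pm1\}$. Third, as our main result, we construct sets for which every linear formulation of polynomial size has $p=\Omega(n/\log^{12}n)$. Binary expansions of integer variables have been studied as a source of stronger cutting planes, see Dash et al. [3]. Our result shows that almost as many new integer variables as in a full binary expansion can be needed just to write down a small model.

The second result is a reduction to a recent rank bound of Pelleriti and Pokutta [12]. The main result does not use that bound. Its analytic part follows an idea of Fawzi [4], who used hypercontractivity and random quadratic forms to show that small polyhedral relaxations of the set of density matrices have large Gaussian width. We need a counting version for exponentially sparse subsets of a product space. We combine it with a symmetrization step that turns two fractional points of a relaxation into an infeasible ternary point.

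Section 2 contains the definitions and an upper bound. Section 3 treats separation, Section 4 the case $p=0$, and Section 5 arbitrary $p$.

## 2 Basics of Formulations with Auxiliary Variables

We write $[n]:=\{1,\dots,n\}$. The *density* of a subset of a finite set is the fraction of the elements that it contains.

**Definition 1.** An *$(r,p)$-formulation* of $X\subseteq\mathbb Z^n$ is a polyhedron $Q\subseteq\mathbb R^n\times\mathbb R^p\times\mathbb R^{p'}$, described by at most $r$ inequalities and any number of equations, such that

$$X=\{x\in\mathbb Z^n:\ \exists\, y\in\mathbb Z^p,\ z\in\mathbb R^{p'}\text{ with }(x,y,z)\in Q\}.$$

Such a point $(x,y,z)$ is a *lift* of $x$. The formulation is *in the original space* if $p=p'=0$. A family of formulations is *tractable* if its inequalities can be separated in polynomial time.

Note that $p'$ and the real coefficients are arbitrary, and that $y$ need not be bounded. For binary sets, the following is known.

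**Theorem 2** (Kaibel and Weltge [9]; Hojny et al. [7, Theorems 3 and 4]). *Suppose that each instance $I$ of a problem defines a set $X^I\subseteq\{0,1\}^{n}$, and that membership can be decided in time polynomial in $n=n(I)$. Then*

a) *$X^I$ has an $(n^{O(1)},0)$-formulation;*

b) *$X^I$ has a tractable formulation in the original space with left-hand side coefficients in $\{0,\pm1\}$.*

The circuit encoding behind Part a), see also Yannakakis [16], gives the following benchmark for ternary sets.

**Proposition 3.** *Let $X_n\subseteq\{0,\pm1\}^n$ be hole-free sets with a polynomial time membership test. For every $p\in\{0,\dots,n\}$, the set $X_n$ has a $(3^{n-p}n^{O(1)},p)$-formulation in which $y$ is binary.*

*Proof.* Write $x=(x',x'')$ with $x'\in\mathbb Z^p$, and require $y\in[0,1]^p$ and $y-x'\in[0,1]^p$. Then $y$ and $y-x'$ are binary vectors that determine $x'$, and every ternary $x'$ is possible.

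For each $a\in\{0,\pm1\}^{n-p}$, take a circuit of polynomial size that computes from these vectors the indicator $\chi_a$ of $(x',a)\in X_n$. Represent each gate by a variable $z\in[0,1]$. A negation is modeled by $z=1-z_1$, and a conjunction by $z\le z_1$, $z\le z_2$, $z\ge z_1+z_2-1$. For binary inputs, this forces the correct values.

Finally, add $x''=\sum_a\mu_a a$, $\sum_a\mu_a=1$, and $0\le\mu_a\le\chi_a$. Every point of $X_n$ is feasible. Every feasible integer point lies in $\operatorname{conv}(X_n)$, and hence in $X_n$. $\square$

## 3 Tractable Formulations

We begin with Part b) of Theorem 2. For a binary point, a separating inequality can be written down without knowing the feasible set. For the center of $[-1,1]^n$, this is no longer true.

**Proposition 4.** *Suppose that every problem with hole-free sets $X^I\subseteq\{0,\pm1\}^{n(I)}$ and a polynomial time membership test has tractable formulations in the original space. Then any two disjoint languages in $\mathcal{NP}$ are separated by a language in $\mathcal P$. In particular, $\mathcal P=\mathcal{NP}\cap\text{co-}\mathcal{NP}$.*

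*Proof.* Let $A_{1},A_{-1}\in\mathcal{NP}$ be disjoint. We may assume that the witnesses for an input $I$ lie in $\{0,1\}^\ell$, where $\ell\ge|I|$ is polynomial in $|I|$. Define

$$X^I:=\{(w,c,0),\ (-w,0,c):\ c\in\{\pm1\},\ w\text{ is a witness for }I\in A_c\}.$$

Membership is decidable in polynomial time, and at most one value of $c$ occurs. The last two coordinates of an integer point in $\operatorname{conv}(X^I)$ are therefore $(c,0)$ or $(0,c)$. Such a point is a convex combination of points of only one of the two types. These are vertices of a unit cube, so $X^I$ is hole-free.

Since $0\notin X^I$, the separation algorithm applied to $0$ returns a valid inequality $a^\top x\le\beta$ with $\beta<0$. If $I\in A_c$, adding this inequality for the two points of a witness gives $c\,(a_{\ell+1}+a_{\ell+2})<0$. Thus, the test $a_{\ell+1}+a_{\ell+2}<0$ accepts all of $A_1$ and rejects all of $A_{-1}$. $\square$

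The remaining results need no complexity assumption.

## 4 Continuous Auxiliary Variables

We use two results from the literature. A set $U\subseteq\{\pm1\}^m$ is *$\tau$-wise uniform* if any $\tau$ coordinates of a uniformly random element of $U$ are uniformly distributed. We denote the Hamming distance by $d_H$.

**Theorem 5** (Pelleriti and Pokutta [12, Corollary 3.6]). *There is an absolute constant $c>0$ with the following property. Let $\tau\ge1$, let $0<\eta\le1$, and let $U,V\subseteq\{\pm1\}^m$ be $2\tau$-wise uniform with $d_H(u,v)\ge\eta m$ for all $u\in U$, $v\in V$. Then the matrix $(d_H(u,v)/m-\eta)_{u,v}$ has nonnegative rank at least $c\,\eta\exp(c\,\tau\eta^{3/2})$.*

The second result is obtained from algebraic geometry codes, see Guruswami's appendix to Shpilka [15]. For some constant $\delta\in(0,1]$, there is an infinite, polynomial time constructible family of binary linear codes with the following properties. Consecutive lengths $m$ have bounded ratio, the distance and the dual distance exceed $\delta m$, and $\delta m/2$ errors can be corrected in polynomial time.

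Let $U\subseteq\{\pm1\}^m$ be such a code, written with signs, and fix an even constant $N\ge8/\delta$. Define

$$Y:=\{b\in\mathbb Z^m:\ \|b\|_\infty\le N,\ \ u^\top b\le(N-4)m\ \text{ for all }u\in U\},$$

$$X:=\{(x^1,\dots,x^{3N})\in(\{0,\pm1\}^m)^{3N}:\ x^1+\dots+x^{3N}\in Y\}.\tag{1}$$

**Theorem 6.** *There are hole-free sets $X_n\subseteq\{0,\pm1\}^n$ that have a tractable formulation in the original space with left-hand side coefficients in $\{0,\pm1\}$, but for which every $(r,0)$-formulation satisfies $r\ge2^{\Omega(n)}$.*

*Proof.* It suffices to treat (1) for large $m$, since other dimensions are reached by appending coordinates that are fixed to zero.

The inequalities defining $X$ have left-hand side coefficients in $\{0,\pm1\}$. To separate them, first check the bounds on $x$ and on $b=\sum_ix^i$. If $u^\top b>(N-4)m$, the sign vector of $b$ differs from $u$ in fewer than $4m/N\le\delta m/2$ positions. Hence, the decoder finds $u$.

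For the lower bound, we use the following observation.

$(*)$ Let $a\in\mathbb Z^m$ with $\|a\|_\infty\le N$. If the first $2N$ vectors of a tuple are ternary, the last $N$ vectors equal $a/N$, and the total sum is in $Y$, then the tuple lies in $\operatorname{conv}(X)$.

Indeed, write $a$ as a sum of $N$ ternary vectors and average over their cyclic shifts.

Let $K$ be the projection of an $(r,0)$-formulation onto the $x$-variables. Then $K$ is convex and its integer points form $X$. Define

$$\varphi(b):=(\underbrace{\mathbb 1,\dots,\mathbb 1}_{N},\underbrace{-\mathbb 1,\dots,-\mathbb 1}_{N},\underbrace{b/N,\dots,b/N}_{N}),\qquad K':=\{b\in[-N,N]^m:\varphi(b)\in K\}.$$

By $(*)$, we have $Y\subseteq K'$, and thus $[-N/2,N/2]^m\subseteq K'$. We claim that

$$u^\top b\le(N-1)m\qquad\text{for all }u\in U,\ b\in K'.\tag{2}$$

Assume that $b^0\in K'$ violates (2) for some $u$. By convexity, $K'$ contains $(1-2/N)b^0+[-1,1]^m$. This box contains a point $b\in2\mathbb Z^m$, and $u^\top b>(N-4)m$. Therefore, $w:=(b+(N-4)u)/2$ is an integer point of $[-N,N]^m$ that is not in $Y$.

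Choose a tuple $x$ with sum $w$ whose first $N$ vectors are in $\{0,1\}^m$, whose next $N$ vectors are in $\{0,-1\}^m$, and whose last $N$ vectors vanish. The first $2N$ vectors of $2x-\varphi(b)$ have entries $\pm1$, its last $N$ vectors equal $-b/N$, and its sum is $(N-4)u\in Y$. By $(*)$, it lies in $K$. Since also $\varphi(b)\in K$, we get $x\in K$, and hence $x\in X$. This contradicts $w\notin Y$ and proves (2).

Let $V$ arise from $U$ by flipping the first $\tau:=\lfloor\delta m/2\rfloor$ signs. Both sets are $2\tau$-wise uniform because of the dual distance. All distances between $U$ and $V$ are at least $\tau\ge\delta m/4\ge 2m/N$, so $Nv\in Y\subseteq K'$ for every $v\in V$. The slack of $Nv$ in (2) is

$$(N-1)m-Nu^\top v=2Nm\Big(\frac{d_H(u,v)}m-\frac1{2N}\Big).$$

The set $K'$ is the projection of a polyhedron with $r+2m$ inequalities. By the factorization theorem of Yannakakis [16], this slack matrix has nonnegative rank at most $r+2m+1$. Theorem 5 with $\eta=1/(2N)$ gives $r\ge2^{\Omega(m)}$, and the dimension of $X$ is $3Nm=O(m)$. $\square$

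Together with Proposition 3, this shows that the worst case size for $p=0$ is $2^{\Theta(n)}$.

## 5 Integer Auxiliary Variables

The preceding proof uses that the projection of the formulation is convex. Auxiliary integer variables destroy this property: with $p$ of them, a formulation can split $X$ into $2^p$ arbitrary parts and describe each part separately. We therefore need sets all of whose large parts are hard to describe. We make no attempt to optimize constants.

### 5.1 Construction of the Sets

Let $N\ge2$ be a power of two, and put

$$m:=N^2,\qquad d:=m^2=N^4,\qquad h:=4N.$$

We identify $m\times m$ matrices with vectors in $\mathbb R^d$. The *nuclear norm* $\|B\|_*$ is the sum of the singular values of $B$. If all entries of $B$ are in $[-1,1]$, then $\|B\|_*\le\sqrt m\,\|B\|_F\le N^3$.

A *block* is a tuple $Z=(Z_1,\dots,Z_{2h})$ of ternary $m\times m$ matrices, so it has $8N^5$ coordinates. Let $\Sigma(Z):=Z_1+\dots+Z_{2h}$. We call a set $Y$ of blocks a *block set* if

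$$\{Z:\|\Sigma(Z)\|_*\le2N^3\}\subseteq Y\subseteq\{Z:\|\Sigma(Z)\|_*\le3N^3\}.\tag{3}$$

The lower bound will hold for the powers $Y^k$ of any block set. The gap in (3) only serves to make an exact membership test easy.

**Lemma 7.** *There are hole-free block sets $Y_N$ whose membership problem can be solved in time polynomial in $N$.*

*Proof.* Let $\Lambda:=8N^3$, which bounds the singular values of $\Sigma(Z)$ for all real $Z$ with entries in $[-1,1]$. Let $\phi$ be the Bernstein polynomial of degree $64m^2$ of the absolute value on $[-\Lambda,\Lambda]$. That is, $\phi(a)$ is the expected absolute value of the average of $64m^2$ independent $\pm\Lambda$-valued variables with mean $a$.

This polynomial is even and rational. It is convex on $[-\Lambda,\Lambda]$, since Bernstein polynomials preserve convexity. The variance of the average is at most $\Lambda^2/(64m^2)=N^2$, so $|a|\le\phi(a)\le|a|+N$.

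Let $F(B)$ be the sum of $\phi$ over the singular values of $B$. If these are at most $\Lambda$, then $\|B\|_*\le F(B)\le\|B\|_*+N^3$. Moreover,

$$F(B)=\tfrac12\operatorname{tr}\phi\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.$$

Thus, $F$ can be evaluated exactly in polynomial time. It is convex on this domain, because the trace of a convex function of a symmetric matrix is convex. The set $Y_N:=\{Z:F(\Sigma(Z))\le3N^3\}$ has the required properties. $\square$

**Lemma 8.** *There is an absolute constant $C_0\ge1$ such that at most $C_0^d$ integer $m\times m$ matrices have nuclear norm at most $3N^3$.*

*Proof.* The unit cubes centered at these matrices lie in the nuclear norm ball of radius $4N^3$. Let $\Gamma$ be a standard Gaussian $m\times m$ matrix. By Urysohn's inequality, see [13], the volume of this ball is at most that of the Euclidean ball of radius

$$4N^3\,\frac{\mathbb E\|\Gamma\|_{\rm op}}{\mathbb E\|\Gamma\|_F}=O\Big(N^3\frac{\sqrt m}{m}\Big)=O(\sqrt d).$$

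The latter volume is $O(1)^d$. $\square$

### 5.2 Signed Combinations of Rank One Matrices

Let $W:=\{\pm1\}^m\times\{\pm1\}^m$ and $\Phi(u,v):=uv^\top\in\mathbb R^d$. We apply $\Phi$ componentwise to elements of $W^\kappa$, and we fix $\varepsilon:=1/8000$. The aim of this section is to show that few inequalities cannot exclude many affine combinations of the points $\Phi(\omega)$, even if $\omega$ is restricted to a set of density $2^{-\varepsilon\kappa}$.

The first lemma is a variant of order shattering, see Anstee et al. [1].

**Lemma 9.** *Let $S\subseteq W^\kappa$ have density at least $2^{-\varepsilon\kappa}$. There are a set $J\subseteq[\kappa]$ with $|J|\ge\kappa/2000$ and a random element $\omega$ of $S$ with the following property. For every $j\in J$, given $\omega_1,\dots,\omega_{j-1}$, the component $\omega_j$ is uniform on a subset of $W$ of density at least $0.999$.*

*Proof.* For $a\in[|W|]^\kappa$, an *$a$-tree* is a nonempty subset of $W^\kappa$ in which, for each $j$, every occurring prefix of length $j-1$ has exactly $a_j$ extensions of length $j$.

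We show by induction on $\kappa$ that every set $S$ contains an $a$-tree for at least $|S|$ vectors $a$. This is clear for $\kappa=1$. For $a'\in[|W|]^{\kappa-1}$, let $n(a')$ count the $w\in W$ whose section $S_w:=\{\omega':(w,\omega')\in S\}$ contains an $a'$-tree. Then $S$ contains an $(a_1,a')$-tree for every $a_1\le n(a')$. By induction, $\sum_{a'}n(a')\ge\sum_w|S_w|=|S|$.

By Chernoff's bound, the vectors $a$ with fewer than $\kappa/2000$ entries $a_j\ge0.999|W|$ have density at most $e^{-\kappa/8000}<2^{-\varepsilon\kappa}$. Hence, $S$ contains an $a$-tree with at least $\kappa/2000$ such entries. Let $J$ index these entries, and let $\omega$ be uniform on the tree. $\square$

For weights $\lambda$ on a finite set and a scalar or vector valued function $f$, we write $\lambda[f]:=\sum_\omega\lambda(\omega)f(\omega)$. The weights may be negative.

**Lemma 10.** *Let $S\subseteq W^\kappa$ have density at least $2^{-\varepsilon\kappa}$, and let $D:=\kappa d$. Let $f_1,\dots,f_\rho\colon S\to\mathbb R_{\ge0}$ with $\rho>D$, let $L:=\ln(e\rho)$, and let $q\ge8\rho^2$ be an integer. If $N\ge744L^{3/2}$, there are at least*

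$$\frac12\Big(\frac N{744L^{3/2}}\Big)^{D/2000}$$

*functions $\lambda\colon S\to\mathbb Z$ with $\lambda[1]=q$ and $\lambda[f_i]\ge0$ for all $i$, such that the vectors $N\lambda[\Phi]$ have pairwise $\ell_\infty$-distance greater than $2q$.*

*Proof.* Replace every $f_i$ that vanishes identically by the constant $1$. After scaling, each $f_i$ has maximum $1$, attained at some $\omega^i\in S$. Take $J$ and $\omega$ from Lemma 9, let $D':=|J|d\ge D/2000$, and define

$$\psi_j:=\Phi(\omega_j)-\mathbb E[\Phi(\omega_j)\mid\omega_1,\dots,\omega_{j-1}],\qquad\psi:=(\psi_j)_{j\in J}\in\mathbb R^{D'}.$$

*Moments of $\psi$.* Let $\theta\in\mathbb R^d$ be a unit vector, and let $R:=\langle\theta,uv^\top\rangle$ for uniform $(u,v)\in W$. Then $\mathbb ER=0$ and $\mathbb ER^2=1$. Hypercontractivity [11, Theorem 9.21] gives $(\mathbb E|R|^s)^{1/s}\le s-1$ for $s\ge2$.

Let $W'\subseteq W$ have density at least $0.999$. The Cauchy–Schwarz inequality on the complement of $W'$ yields

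$$\mathbb E[R^2\mid W']\ge1-9\sqrt{0.001}>0.7,\qquad|\mathbb E[R\mid W']|\le\sqrt{0.001}/0.999<0.04.$$

Consequently,

$$\mathbb E[\psi_j\psi_j^\top]\succeq\tfrac12I\qquad\text{for all }j\in J.\tag{4}$$

Furthermore, the $s$-th absolute central moment of $R$ on $W'$ is at most $(4s)^s$. Since $s^s\le e^s s!$, we obtain for $\|\theta_j\|_2\le1$ that

$$\mathbb E\Big[\exp\frac{\langle\theta_j,\psi_j\rangle}{8e}\ \Big|\ \omega_1,\dots,\omega_{j-1}\Big]\le1+\sum_{s\ge2}\Big(\frac{\|\theta_j\|_2}2\Big)^s\le\exp\frac{\|\theta_j\|_2^2}2.$$

Applying this successively to all $j\in J$ shows $\mathbb E\exp(\langle\theta,\psi\rangle/(8e))\le e$ for every unit vector $\theta\in\mathbb R^{D'}$.

Let $\alpha_i:=\mathbb Ef_i(\omega)$ and $\zeta_i:=\mathbb E[f_i(\omega)\psi]$. If $\alpha_i>0$, Jensen's inequality for the probability density $f_i/\alpha_i\le1/\alpha_i$ gives $\exp(\langle\theta,\zeta_i\rangle/(8e\alpha_i))\le e/\alpha_i$. Hence,

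$$\|\zeta_i\|_2\le8e\,\alpha_i\ln(e/\alpha_i)\le8eL\,(\alpha_i+1/\rho).\tag{5}$$

For $\alpha_i<1/\rho$, the last step uses that $\alpha\ln(e/\alpha)$ is increasing on $(0,1]$. If $\alpha_i=0$, then $\zeta_i=0$, and the final bound holds as well.

*Real weights.* Let $\gamma:=1/(62L^{3/2})$. Call $\theta\in[-\gamma,\gamma]^{D'}$ *good* if $\langle\theta,\zeta_i\rangle\ge-(\alpha_i+1/\rho)/2$ for all $i$. By Hoeffding's inequality and (5), a uniformly random $\theta$ violates the $i$-th condition with probability at most

$$\exp\Big(-\frac1{512e^2\gamma^2L^2}\Big)\le e^{-L}=\frac1{e\rho}.$$

Thus, the good vectors have volume at least $\frac12(2\gamma)^{D'}$. For good $\theta$, define real weights $\mu_\theta$ on $S$ by

$$\mu_\theta[f]:=\frac12\,\mathbb E\big[(1+\langle\theta,\psi\rangle)f(\omega)\big]+\frac1{2\rho}\sum_{i=1}^\rho f(\omega^i).$$

Then $\mu_\theta[1]=1$ and $\mu_\theta[f_i]\ge1/(4\rho)$ for all $i$.

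The components of $N\mu_\theta[\Phi]$ indexed by $J$ form an affine function of $\theta$. Its linear part is $\frac N2H$, where $H_{jl}=\mathbb E[\Phi(\omega_j)\psi_l^\top]$ for $j,l\in J$. We have $H_{jl}=0$ for $l>j$, and $H_{jj}=\mathbb E[\psi_j\psi_j^\top]$. So (4) gives $\det H\ge2^{-D'}$, and the image of the good vectors has volume at least $\frac12(\gamma N/2)^{D'}$.

Choose a maximal subset of this image with pairwise $\ell_\infty$-distances at least $3$. The cubes of side length $6$ around its points cover the image. It therefore has at least $\frac12(\gamma N/12)^{D'}$ elements, which is at least the claimed number.

*Integer weights.* Consider one of the corresponding $\mu_\theta$. By linear algebra, we can reduce its support to at most $1+\rho+D\le2\rho$ points without changing $\mu_\theta[1]$, $\mu_\theta[\Phi]$, or any $\mu_\theta[f_i]$. Round each weight of $q\mu_\theta$ up or down such that the sum remains $q$, and call the result $\lambda$. Then $\lambda[f_i]\ge q/(4\rho)-2\rho\ge0$.

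Since $N\le D<\rho$, each entry of $N\lambda[\Phi]$ differs from that of $qN\mu_\theta[\Phi]$ by at most $2\rho N\le q/4$. The pairwise distances are thus at least $3q-q/2>2q$. $\square$

### 5.3 Symmetrization of a Formulation

A *state* is an element $g=(t,\omega,\xi)$ of

$$\Omega:=\{0,\dots,N\}^d\times W\times\{0,1\}^d.$$

We call $t$ its *label* and put $b(g):=N\Phi(\omega)+\xi$. Note that $\|b(g)\|_*\le Nm+N^3=2N^3$. For every label $t$, fix a tuple $\sigma(t)$ of $h$ matrices with entries $\pm1$ and sum $2t$. Define the fractional block

$$P(g):=\Big(\sigma(t),\ \underbrace{\frac{b(g)-2t}h,\dots,\frac{b(g)-2t}h}_{h}\Big).$$

The next lemma finds many blocks on which a formulation contains both $P(g)$ and $-P(g)$, with compatible auxiliary integer variables. It uses residue classes, as does the parity argument in [10], together with the repeated Cauchy–Schwarz argument known from box norms, see Gowers [5].

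**Lemma 11.** *Let $Y$ be a block set, let $Q$ be an $(r,p)$-formulation of $Y^k$, and let $q$ be a positive integer. Suppose that*

$$\Delta:=2+2hp\log_2(4hq)\le\frac{\varepsilon k}{4h}.\tag{6}$$

*Then there are a set $A\subseteq[k]$ with $|A|\ge k/(4h)$, signs $s_j$ for $j\in A$, a set $G\subseteq\Omega^A$ of density at least $2\cdot2^{-\Delta}$, and maps $w^+,w^-\colon G\to Q$ such that:*

a) *for $j\in A$, the $j$-th block of $w^\pm(g)$ is $\pm s_jP(g_j)$;*

b) *for $j\notin A$, the $j$-th blocks of $w^+(g)$ and $w^-(g)$ do not depend on $g$, and their midpoint is integral;*

c) *the $y$-parts of all points $w^\pm(g)$ lie in $y_0+4q\,\mathbb Z^p$ for one $y_0\in\mathbb Z^p$.*

*Proof.* For each state $g$, the entries of $b(g)-2t$ are integers in $[-h,h]$. Write this matrix as a sum of $h$ ternary matrices. For $i\in\mathbb Z_h$, let $Z(g,i)$ consist of $\sigma(t)$ followed by the $i$-th cyclic shift of these matrices. Then $\Sigma(Z(g,i))=b(g)$, so $\pm Z(g,i)\in Y$. The average of $Z(g,i)$ over $i$ is $P(g)$.

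Let $h=2^a$, and encode a sign and a shift by $a+1$ bits, with bit $0$ for the sign. A tuple $c=(c^0,\dots,c^a)$ of vectors in $\{0,1\}^k$ then specifies a sign and a shift for every block. Together with $g\in\Omega^k$, it determines a point of $Y^k$. Fix a lift for each pair $(c,g)$. Let $y_0$ be a most frequent residue of the $y$-parts modulo $4hq$, and call $(c,g)$ *marked* if its lift has this residue. The marked pairs have density at least $(4hq)^{-p}$.

Choose $g$, $c^0_0$, and $c^0_1$ independently and uniformly, and let $U\subseteq[k]$ be the set where $c^0_0$ and $c^0_1$ agree. For $l\in[a]$, choose $c^l_0$ independently and uniformly, and obtain $c^l_1$ from it by resampling the entries outside $U$. We call the $2h$ tuples $(c^0_{i_0},\dots,c^a_{i_a})$, $i\in\{0,1\}^{a+1}$, the *corners*.

For $l\in\{-1,\dots,a\}$, let $\pi_l$ be the probability that $(c,g)$ is marked for all corners with $i_{l+1}=\dots=i_a=0$. Then $\pi_{-1}\ge(4hq)^{-p}$, and we claim that $\pi_l\ge\pi_{l-1}^2$.

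To see this, condition on $g$, on both vectors of each level below $l$, and on $c_0^{l+1},\dots,c_0^a$. If $l\ge1$, also condition on the entries of $c^l_0$ in $U$. Now $c^l_0$ and $c^l_1$ are independent and identically distributed. The event defining $\pi_l$ is therefore the intersection of two conditionally independent events with equal conditional probability. Each has unconditional probability $\pi_{l-1}$, so the claim follows from the Cauchy–Schwarz inequality. Hence,

$$\pi_a\ge(4hq)^{-2hp}=4\cdot2^{-\Delta}.$$

Let $A$ be the set of $j$ at which $c^l_0$ and $c^l_1$ differ for every $l$. Each $j$ belongs to $A$ independently with probability $1/(2h)$. By Chernoff's bound and (6), the probability of $|A|<k/(4h)$ is at most $e^{-k/(16h)}\le2^{-\Delta}$.

We can thus fix the corners such that $|A|\ge k/(4h)$ and such that all corners are marked for a set of $g$ of density at least $2\cdot2^{-\Delta}$. By averaging, we can also fix the states outside $A$ and retain this density. This defines $G$.

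Let $w^+(g)$ be the average of the lifts of the $h$ corners with $i_0=0$, and let $w^-(g)$ be the average for $i_0=1$. Both points lie in $Q$, and c) holds because all these lifts are marked.

On a block in $A$, each of the two averages runs through all $h$ shifts, and their signs are opposite. This gives a). On a block in $U$, all corners give the same integer block. On every other block, the two averages use the same shifts with opposite signs, so their midpoint is zero. This gives b). $\square$

### 5.4 Lower Bound on the Number of Integer Variables

We now combine the lemmata by a pigeonhole argument in the spirit of Minkowski's lattice point theorem. Lemma 10 provides so many fractional points that two with distant labels agree in their fractional coordinates. By Lemma 11, one of them can be reflected, and these coordinates then cancel in the midpoint.

**Proposition 12.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $Y$ be a block set, let $k\ge1$, and let $n=8kN^5$. Suppose that $Y^k$ has an $(r,p)$-formulation, and put $L:=\ln(e(2r+6n))$. If $N\ge C_1L^{3/2}$, then*

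$$p+1\ge c_1\frac{k}{N^2L}.$$

*Proof.* Add the $2n$ inequalities $-\mathbb 1\le x\le\mathbb 1$ to the formulation, and call the result $Q$. Let $\rho:=2r+6n$, and let $\ell$ be minimal such that $q:=2^\ell-1\ge8\rho^2$. Then $\ell=O(L)$ and $\log_2(4hq)=O(L)$. If (6) fails, the assertion follows, since $h=4N$.

Assume therefore that (6) holds, and apply Lemma 11. Put $\kappa:=|A|$ and $D:=\kappa d\le n$. Then $\Delta\le\varepsilon\kappa$.

For a vector of labels $t\in\{0,\dots,N\}^D$, let $G_t$ consist of the elements of $G$ with these labels, regarded as a subset of $W^\kappa\times\{0,1\}^D$. Call $\lambda\colon G_t\to\mathbb Z$ *admissible* if

$$\lambda[1]=2q,\qquad\frac{\lambda[w^+]}{2q}\in Q,\qquad\frac{\lambda[w^-]}{2q}\in Q.$$

Let $\Pi$ be the set of all pairs $(t,\lambda[b])$ for which $\lambda$ is admissible on $G_t$. We estimate $|\Pi|$ in two ways.

*Lower bound.* The set $G_t$ has density at least $2^{-\Delta}$ for at least $2^{-\Delta}N^D$ vectors $t$. Fix such a $t$. The projection $S$ of $G_t$ onto $W^\kappa$ has density at least $2^{-\Delta}\ge2^{-\varepsilon\kappa}$. For each $\omega\in S$, choose $\xi(\omega)$ with $(\omega,\xi(\omega))\in G_t$, and identify $\omega$ with this element.

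Apply Lemma 10 to the following nonnegative functions on $S$:

- the slacks of the $r+2n$ inequalities of $Q$ at $w^+$ and at $w^-$;
- the $2D$ entries of $\xi(\omega)$ and $\mathbb 1-\xi(\omega)$;
- constant functions, as needed to obtain exactly $\rho$ functions.

Let $\lambda_1$ be any of the resulting weight functions. Then $\lambda_1[\xi]\in[0,q]^D$. Moreover, $\lambda_1[w^\pm]/q\in Q$, because all slacks are nonnegative and affine combinations preserve equations.

By averaging, there is $\omega^*$ such that $\Xi:=\{\xi:(\omega^*,\xi)\in G_t\}$ has at least $2^{D-\Delta}$ elements. For arbitrary $\xi^0,\dots,\xi^{\ell-1}\in\Xi$, let $\lambda_2$ be the sum of the point masses of weight $2^i$ at $(\omega^*,\xi^i)$. Its weights are nonnegative and sum to $q$. Thus, $\lambda:=\lambda_1+\lambda_2$ is admissible, and

$$\lambda[b]=qN\Phi(\omega^*)+N\lambda_1[\Phi]+\Big(\lambda_1[\xi]+\sum_{i=0}^{\ell-1}2^i\xi^i\Big).$$

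The term in parentheses lies in $[0,2q]^D$. By the distance property in Lemma 10, the vector $\lambda[b]$ determines $\lambda_1$. Uniqueness of binary expansions then determines $\xi^0,\dots,\xi^{\ell-1}$. Consequently,

$$|\Pi|\ge2^{-\Delta}N^D\cdot\frac12\Big(\frac N{744L^{3/2}}\Big)^{D/2000}\cdot2^{(D-\Delta)\ell}.$$

If $C_1$ is large enough, then $\ell+1\le N^4=d$, and hence $\Delta(\ell+1)\le D$. This yields

$$|\Pi|\ge\Big(\frac{qN}4\Big)^D\Big(\frac{C_1}{744}\Big)^{D/2000}.\tag{7}$$

*Upper bound.* Assign to $(t,\lambda[b])\in\Pi$ the *key* $\nu:=\lambda[b]-4qt\in\mathbb Z^D$. By Lemma 11 a), the block $j\in A$ of $\lambda[w^\pm]/(2q)$ is

$$\pm s_j\Big(\sigma(t_j),\ \frac{\nu_j}{2qh},\dots,\frac{\nu_j}{2qh}\Big).$$

The bounds on $x$ imply $\|\nu\|_\infty\le2qh=8qN$. Hence, there are at most $(17qN)^D$ keys.

Suppose that $(t,\lambda[b])$ and $(t',\lambda'[b])$ have the same key, and consider

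$$w:=\frac{\lambda[w^+]+\lambda'[w^-]}{4q}\in Q.$$

The weights are integers with total sum $4q$. By Lemma 11 c), the $y$-part of $w$ is therefore integral. By Lemma 11 b), its blocks outside $A$ are integral. Its block $j\in A$ equals

$$s_j\Big(\frac{\sigma(t_j)-\sigma(t'_j)}2,\ 0,\dots,0\Big),$$

which is integral as well, because $\sigma(t_j)$ and $\sigma(t_j')$ have entries $\pm1$. So the $x$-part of $w$ belongs to $Y^k$.

The matrices of block $j$ sum to $s_j(t_j-t_j')$, and (3) gives $\|t_j-t'_j\|_*\le3N^3$ for all $j\in A$. By Lemma 8, each key occurs with at most $C_0^D$ vectors $t$. Since a pair in $\Pi$ is determined by $t$ and its key,

$$|\Pi|\le(17C_0\,qN)^D.\tag{8}$$

For $C_1>744\,(68C_0)^{2000}$, the estimates (7) and (8) contradict each other. $\square$

The block size in Proposition 12 has to match the size of the formulation. To obtain one set that works for all sizes, we use all block sizes simultaneously.

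**Theorem 13.** *There are a constant $c>0$ and hole-free sets $X_n\subseteq\{0,\pm1\}^n$, $n\ge2$, with a polynomial time membership test, such that every $(r,p)$-formulation of $X_n$ satisfies*

$$p+1\ \ge\ c\,\frac{n}{\log^{12}(r+n)}.$$

*Proof.* For $j\ge1$, let $k_j:=\lfloor n/(16j^22^{5j})\rfloor$. The product of the sets $(Y_{2^j})^{k_j}$ from Lemma 7 has

$$\sum_j8k_j2^{5j}\le\frac n2\sum_jj^{-2}<n$$

coordinates. Let $X_n$ be this product, with the remaining coordinates fixed to zero. It is hole-free and has a polynomial time membership test.

Consider an $(r,p)$-formulation of $X_n$, and let $L:=\ln(e(2r+6n))=O(\log(r+n))$. Choose the smallest $j\ge1$ with $N:=2^j\ge C_1L^{3/2}$. Then $N=O(L^{3/2})$ and $j^2=O(L^{1/2})$.

If $k_j=0$, then $n<16j^2N^5=O(L^8)$, and the assertion holds for sufficiently small $c$. Otherwise, $k_j\ge n/(32j^2N^5)$. Every block set contains the zero block, so fixing the coordinates of all other factors to zero gives an $(r,p)$-formulation of $(Y_N)^{k_j}$. This set has at most $n$ coordinates, and Proposition 12 implies

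$$p+1\ge\frac{c_1\,n}{32\,j^2N^7L}=\Omega\Big(\frac n{L^{12}}\Big).\qquad\square$$

Combining this bound with Proposition 3 for $p=n$ gives the following.

**Corollary 14.** *For the sets $X_n$ of Theorem 13, linear formulations of polynomial size need $\Omega(n/\log^{12}n)$ auxiliary integer variables, and $n$ auxiliary binary variables suffice. For fixed $\beta\in(0,1]$, every linear formulation with at most $n^{1-\beta}$ auxiliary integer variables has $2^{\Omega(n^{\beta/12})}$ inequalities.*

**Remark 15.** The lower bound also holds if each $Y_N$ is replaced by the set on the left-hand side of (3). Nuclear norm balls have semidefinite representations of polynomial size. The resulting sets therefore have small integer semidefinite formulations without auxiliary integer variables, while small linear formulations need almost linearly many.

## 6 Conclusion

For binary sets, an efficient membership test guarantees both a small formulation with continuous auxiliary variables and a tractable formulation in the original space. We showed that the first guarantee fails for hole-free ternary sets, and that the second fails unless $\mathcal P=\mathcal{NP}\cap\text{co-}\mathcal{NP}$. Without auxiliary integer variables, the worst case size rises from polynomial to $2^{\Theta(n)}$. For polynomial size, the worst case number of auxiliary integer variables rises from zero to between $\Omega(n/\log^{12}n)$ and $n$.

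Some questions remain open. We do not know whether the polylogarithmic factor can be removed, or whether the bound of Proposition 3 is attained in the form $2^{\Omega(n-p)}$. Moreover, the proof of Lemma 10 uses that the constraints are linear. It would be interesting to find hole-free ternary sets with easy membership problem for which small semidefinite formulations also need many auxiliary integer variables.
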